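# Certifying the Error of Sum-Product Algorithms from a Few Runs at Random Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a floating-point computation is often estimated by comparing the outputs of a few randomly perturbed runs. The usual justification assumes that the error is linear in the perturbations, or normal and centered. In this paper, we prove that a variant of Monte Carlo arithmetic needs neither assumption on algorithms made of additions, subtractions, and multiplications. The variant uses Gaussian noise and draws the virtual precision of each run at random. From the outputs of $\mathcal O(\log(1/\lambda))$ runs, it gives a bound on the error under stochastic rounding that holds, for each input, with probability at least $1-\lambda$. It only needs to know the unit roundoff $u$ and upper bounds on the number $n$ of operations and on the martingale length $m$. We ignore overflow and underflow. For fixed $\lambda$, we require $mu\sqrt{\log n}$ to be small when the errors are multi-linear, and $mnu\sqrt{\log n}$ to be small otherwise.

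We also determine how widely the virtual precision must vary. A range of $(1+\varepsilon)\log_2 m+\mathcal O_\varepsilon(1)$ bits suffices. Once $m$ exceeds a power of $\log(1/u)$, a range of $(1-\varepsilon)\log_2 m$ bits, with noise well above $u$ and well below $1$, is too narrow for any method that sees only the outputs of polynomially many runs.

## 1. Introduction

*Stochastic rounding* (SR) replaces a real number by one of its two floating-point neighbors, chosen at random so that the rounding error has mean zero. Errors then tend to compensate. For many algorithms, a worst-case bound in $\mathcal O(nu)$ becomes a probabilistic bound in $\mathcal O(\sqrt n\,u)$ [3, 6]. Random arithmetic also serves as a diagnostic: a program is run several times, and the digits on which the runs agree are taken to be correct. This is the principle of the CESTAC method [18] and of Monte Carlo arithmetic (MCA) [14, 5], which are applied to industrial codes [17].

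The error of a computation can thus be assessed in two ways. The first is a priori. De Oliveira Castro, El Arar, Petit, and Sohier [4] treat every directed acyclic graph (DAG) of sums and products in which the operands of a multiplication share no rounding error. They define a martingale length $m$ and a condition number bound $\mathcal K$, and prove that the relative error is $\mathcal O(\mathcal K\sqrt m\,u)$. However, $\mathcal K$ does not see that an error can cancel against itself along two paths, and their experiments on Karatsuba multiplication show a wide gap between bound and error. Further results exist for particular algorithms, such as summation trees [16] and variance computation [7].

The second way, comparing runs, adapts to the input but lacks a guarantee of the same kind. The CESTAC confidence interval assumes that the output is normal and centered on the exact result, and Kahan [9] showed that such estimates can fail. Sohier et al. [17] removed the normality assumption, but their intervals bound the distance from the samples to a chosen reference. They do not locate an unknown exact result. Statistical condition estimation [12] is rigorous at first order only. Frechtling and Leong [8] vary the virtual precision and test the linear model by regression, without a bound on the probability of being misled.

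This paper proves a guarantee for all sum-product DAGs whose martingale length, and size in the non-linear case, are small enough for the working precision (condition (3.2)). In run $i$, each operation receives Gaussian relative noise of amplitude $T_i$, where $\ln T_i$ is uniform on an explicit interval. Let $X_i$ be the output of this run and $\hat z$ the output of an ordinary SR run. We show that the exact result $z$ satisfies

$$|\hat z-z|\le C\,u\sqrt{\ln(2/\lambda)}\ \max_i\frac{|X_i-\hat z|}{T_i}$$

with probability at least $1-\lambda$. Neither $C$ nor the number of runs depends on the algorithm or on its input. No intermediate value is inspected, and no higher-order term is neglected. To our knowledge, this is the first guarantee of this kind for a method that observes only outputs.

Section 3 proves that the runs control all the Taylor coefficients of the output with respect to the rounding errors. The main point is that a polynomial of degree $m$ can hide its behavior near the origin over only about $\log_2 m$ binary scales.

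Section 4 derives error bounds for multi-linear errors, and for non-linear errors together with their bias. It also shows that the multi-linear bound can be exponentially smaller than that of [4].

Section 5 shows that the width of the interval is optimal to leading order, in the range of parameters given in the abstract. In particular, a fixed virtual precision does not suffice, even for algorithms that are unbiased under SR.

## 2. Preliminaries

We use binary floating-point numbers with $p$ digits and an unbounded exponent range, and set $u=2^{1-p}$. The gap between the numbers that enclose $x\neq0$ lies between $u|x|/2$ and $u|x|$. SR (called SR-nearness in [4]) satisfies

$$\mathrm{SR}(x)=x(1+\rho),\qquad |\rho|\le u,\qquad \mathbb E(\rho)=0,$$

with $\rho=0$ if $x$ is representable. Each rounding uses fresh randomness, and all random numbers are ideal.

**Definition 2.1** (after [4]). A *sum-product DAG* has exact inputs and operations $v=1,\dots,n$, numbered in order of execution. Each operation is an addition, a subtraction, or a multiplication. The *martingale length* of a node is $0$ for an input, $\max\{m_x,m_y\}+1$ for $x\pm y$, and $m_x+m_y+1$ for $x\times y$. The DAG is *martingale-inducing* if the two operands of a multiplication never depend on a common operation.

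Throughout, $m\ge1$ is an upper bound on the martingale length of the output. Let $F(\delta)$ be the output obtained when the result of each operation $v$ is multiplied by $1+\delta_v$. The exact result is $z=F(0)$. By induction on the DAG, $F$ is a polynomial of degree at most $m$, and it is multi-linear if the DAG is martingale-inducing.

**Definition 2.2.** In a *run at amplitude* $t\ge0$, operation $v$ returns $\mathrm{SR}\big(y_v(1+t\xi_v)\big)$. Here $y_v$ is the exact result on the computed operands, and $\xi=(\xi_1,\dots,\xi_n)$ is a standard Gaussian vector. The *virtual precision* is $\log_2(1/t)$.

Amplitude $0$ gives an ordinary SR run. In general, the output is

$$X=F(t\xi+h),\qquad h_v=\rho_v(1+t\xi_v).\tag{2.1}$$

Conditionally on $\xi$, the $h_v$ are martingale differences.

For a polynomial $G$ on $\mathbb R^n$ and $s>0$, define in multi-index notation

$$\sigma_s(G;x)^2=\sum_{\alpha\ne0}\frac{s^{2|\alpha|}}{\alpha!}\big(\partial^\alpha G(x)\big)^2,\qquad \kappa(s)=\frac{\sigma_s(F;0)}{s}.$$

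The function $\kappa$ is nondecreasing, and its limit at $0$ is $\kappa(0)=\|\nabla F(0)\|_2$. It is an absolute condition number that includes all orders. If $F$ is multi-linear, $s\kappa(s)$ is the standard deviation of the output under independent centered errors of variance $s^2$.

**Lemma 2.3.** *Let $G$ be a polynomial and $x\in\mathbb R^n$.*

*(a) Suppose that $G$ is multi-linear, that $q\ge2$, and that $h_1,\dots,h_n$ are martingale differences whose conditional absolute moments of order $q$ are at most $s^q$. Then*

$$\|G(x+h)-G(x)\|_{L^q}\le\sigma_{s\sqrt{q-1}}(G;x).$$

*(b) For any $G$ and any $h$ with $r=\|h\|_2/s\le1$,*

$$|G(x+h)-G(x)|\le\tfrac43\,r\,\sigma_s(G;x),\qquad |G(x+h)-G(x)-\nabla G(x)\cdot h|\le r^2\sigma_s(G;x).$$

*Proof.* (a) We follow Bonami's induction [2]. By [15, Prop. 2.1], if $\mathbb E[Z\mid Y]=0$, then $\|Y+Z\|_{L^q}^2\le\|Y\|_{L^q}^2+(q-1)\|Z\|_{L^q}^2$. Write a multi-linear polynomial in $h$ as $A+h_nB$, where $A$ and $B$ depend on $h_1,\dots,h_{n-1}$. Its squared norm is at most $\|A\|_{L^q}^2+(q-1)s^2\|B\|_{L^q}^2$. By induction,

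$$\Big\|\sum_S c_S\prod_{v\in S}h_v\Big\|_{L^q}^2\le\sum_S c_S^2\big((q-1)s^2\big)^{|S|}.$$

Apply this to $G(x+h)-G(x)$.

(b) By the Cauchy–Schwarz inequality and the multinomial theorem, the Taylor terms of order at least $j$ contribute at most $\sigma_s(G;x)\big(\sum_{i\ge j}r^{2i}/i!\big)^{1/2}$. Take $j=1,2$ and use $\sqrt{e-1}<4/3$ and $e-2<1$. ∎

## 3. Certifying sum-product computation graphs

In this section, we bound $\kappa(w)$, for a chosen amplitude $w$, from the outputs of a few runs. For fixed $\xi$, the map $t\mapsto F(t\xi)$ is a polynomial in one variable. We first show that its value at a random scale often dominates all its coefficients. We then show that the rounding errors $h$ in (2.1) rarely hide this value.

### 3.1. Probes

Fix $0<\gamma\le1/3$. Take $w\ge u$ if the DAG is martingale-inducing, and $w\ge\sqrt n\,u$ otherwise. Set

$$t_0=2^{15}\gamma^{-2}mw,\qquad t_1=t_0\big(1+2m\ln(1/\gamma)\big)^{1/(1-\gamma)^2}.\tag{3.1}$$

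We assume that

$$t_0\sqrt{2\ln(32n/\gamma)}\le1.\tag{3.2}$$

A *probe* is a pair $(T,X)$, where $\ln T$ is uniform on $[\ln t_0,\ln t_1]$ and $X$ is the output of a run at amplitude $T$. For any $\varepsilon>0$, a small enough $\gamma$ makes the virtual precision range over at most $(1+\varepsilon)\log_2m+\mathcal O_\varepsilon(1)$ bits.

### 3.2. Misleading amplitudes

The following lemma is a version for polynomials of the $\cos\pi\rho$ minimum modulus theorems for entire functions [1].

**Lemma 3.1.** *Let $f$ be a polynomial of degree at most $m$ in one complex variable. Let $E$ be the set of $t>0$ such that*

$$\max\{|f(t)|,|f(-t)|\}<\frac1e\max_{|\zeta|\le\gamma^2t}|f(\zeta)|.$$

*Then*

$$\int_E\frac{dt}t\le\frac{\ln\big(1+2m\ln(1/\gamma)\big)}{1-\gamma}=(1-\gamma)\ln\frac{t_1}{t_0}.$$

*Proof.* See Appendix A. ∎

### 3.3. Rounding errors inside a probe

Around a Gaussian point, a polynomial is usually almost constant in relative terms. This phenomenon was studied in [13] and [11]. Kelley and Meka [11] prove a statement of the following type with $m^3$ in place of $m$.

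**Lemma 3.2.** *Let $G$ be a polynomial of degree at most $m$ on $\mathbb R^n$, and let $\xi$ be a standard Gaussian vector. For $s>0$ and $0<\eta\le1$,*

$$\mathbb P\big(\sigma_s(G;\xi)>\eta|G(\xi)|\big)\le64\,ms/\eta.$$

*Proof.* See Appendix B. ∎

**Lemma 3.3.** *Assume (3.2). For every $c\in\mathbb R$ and $t\ge t_0$, a run at amplitude $t$ satisfies*

$$|X-c|\ge\tfrac12|F(t\xi)-c|$$

*with probability at least $1-\gamma/8$.*

*Proof.* Let $G(x)=F(tx)-c$, so that $X-c=G(\xi+h/t)$. We may assume that $G$ is not the zero polynomial. By (3.2),

$$\mathbb P(\|\xi\|_\infty>1/t_0)\le2ne^{-1/(2t_0^2)}\le\gamma/16.$$

Condition on a vector $\xi$ with $\|\xi\|_\infty\le1/t_0$. Then $|h_v|/t\le2u/t_0$ for all $v$. Put $s=2w/t_0$. We apply Lemma 2.3(a) with $q=2$ if the DAG is martingale-inducing, and Lemma 2.3(b) otherwise. In both cases,

$$\mathbb E\big[(X-c-G(\xi))^2\mid\xi\big]\le\tfrac{16}9\,\sigma_s(G;\xi)^2.$$

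Let $R=\sigma_s(G;\xi)/|G(\xi)|$. By Markov's inequality, the conclusion fails with conditional probability at most $\min\{1,9R^2\}$. Lemma 3.2 gives

$$\mathbb E\min\{1,9R^2\}=\int_0^{1/3}18\eta\,\mathbb P(R>\eta)\,d\eta\le384\,ms=\frac{768\gamma^2}{2^{15}}\le\frac\gamma{16}.$$

The two failure probabilities add up to at most $\gamma/8$. ∎

### 3.4. The certificate

**Lemma 3.4.** *Assume (3.2) and let $c\in\mathbb R$. With probability at least $\gamma/8$, a probe satisfies both*

$$|X-c|\ge\frac{|z-c|}6\qquad\text{and}\qquad\frac{|X-c|}T\ge\frac{\gamma^2\kappa(w)}{12}.$$

*Proof.* If $F$ is constant, there is nothing to prove. Otherwise, let $P_j$ be the homogeneous part of degree $j$ of $F$, and let $b_j^2=\sum_{|\alpha|=j}(\partial^\alpha F(0))^2/\alpha!$. Since $w^2\kappa(w)^2=\sum_{j=1}^m w^{2j}b_j^2$, we can fix $j\in\{1,\dots,m\}$ such that

$$w^jb_j\ge2^{-j/2}\,w\,\kappa(w).\tag{3.3}$$

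Put $d_1=2/3$ and $d_j=(128j)^{-j}$ for $j\ge2$. The event $\mathcal A=\{|P_j(\xi)|\ge d_jb_j\}$ has probability at least $1/2$. For $j=1$, this holds because $P_1(\xi)$ is a centered Gaussian of variance $b_1^2$. For $j\ge2$, apply Lemma 3.2 to $P_j$, which has degree $j$, with $\eta=1$ and $s=1/(128j)$, and note that $\sigma_s(P_j;\xi)\ge s^jb_j$.

Now consider

$$f_\xi(\zeta)=F(\zeta\xi)-c=z-c+\sum_{i=1}^mP_i(\xi)\zeta^i,\qquad M=\max_{|\zeta|\le\gamma^2T}|f_\xi(\zeta)|.$$

For each $\xi$, Lemma 3.1 shows that $\max\{|f_\xi(T)|,|f_\xi(-T)|\}\ge M/e$ with probability at least $\gamma$ over $T$. Replacing $\xi$ by $-\xi$ exchanges $f_\xi(T)$ and $f_\xi(-T)$, and preserves $M$, $\mathcal A$, and the law of $\xi$. Hence

$$\mathbb P\big(\mathcal A\text{ and }|f_\xi(T)|\ge M/e\big)\ge\gamma/4.$$

By Lemma 3.3, with probability at least $\gamma/8$, the event $\mathcal A$ occurs and $|X-c|\ge M/(2e)$. Suppose that this is the case.

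The first inequality follows from $M\ge|z-c|$. For the second, Cauchy's estimate gives $M\ge|P_j(\xi)|(\gamma^2T)^j$. Together with (3.3), this yields

$$|X-c|\ge\frac{w\kappa(w)}{2e}\,d_j\Big(\frac{\gamma^2T}{\sqrt2\,w}\Big)^j.$$

If $j=1$, the right-hand side equals $\gamma^2T\kappa(w)/(3\sqrt2\,e)$, and $3\sqrt2\,e<12$. If $j\ge2$, we use $128\sqrt2<182$ and $\gamma^2T/(182jw)\ge2^{15}/182>180$. The right-hand side is then at least

$$\gamma^2T\kappa(w)\,\frac{180^{\,j-1}}{364\,e\,j}\ge\frac{\gamma^2T\kappa(w)}{12}.\qquad∎$$

**Theorem 3.5.** *Consider a sum-product DAG and any input, with parameters as in Section 3.1 satisfying (3.2). Let $0<\lambda\le1/2$, and take $k\ge(8/\gamma)\ln(2/\lambda)$ independent probes $(T_i,X_i)$. Let $c$ be a real number, or a random variable independent of the probes, and set*

$$V=\max_{1\le i\le k}\frac{|X_i-c|}{T_i}.$$

*Then, with probability at least $1-\lambda/2$,*

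$$|z-c|\le6\max_{1\le i\le k}|X_i-c|\qquad\text{and}\qquad\kappa(w)\le12\gamma^{-2}V.$$

*Proof.* Condition on $c$. Both inequalities hold as soon as one probe satisfies the conclusion of Lemma 3.4. The probability that none does is at most $(1-\gamma/8)^k\le\lambda/2$. ∎

The first inequality says that the probes are unlikely to agree on a wrong value. The second lets us pass from the noisy runs to the working precision.

## 4. Error analysis using the certificate

In this section, $\hat z$ is the output of an ordinary SR run, independent of the probes. We take $\lambda$, $k$, and $V$ as in Theorem 3.5, with $c=\hat z$.

### 4.1. Multi-linear errors

**Theorem 4.1.** *Let the DAG be martingale-inducing, take $w=u\sqrt{\ln(2/\lambda)}$, and assume (3.2). Then*

$$|\hat z-z|\le33\,\gamma^{-2}\,u\,V\sqrt{\ln(2/\lambda)}\tag{4.1}$$

*with probability at least $1-\lambda$.*

*Proof.* Let $q=1+\ln(2/\lambda)\ge2$. Lemma 2.3(a) gives $\|\hat z-z\|_{L^q}\le w\kappa(w)$. By Markov's inequality, $|\hat z-z|\le ew\kappa(w)$ except with probability at most $e^{-q}\le\lambda/2$. We conclude with Theorem 3.5 and $12e<33$. ∎

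The number of operations enters only through the logarithm in (3.2). For example, the Karatsuba product of two polynomials with $2^{16}$ coefficients has $m\le49$ for each output coefficient [4]. In binary64, with $\gamma=1/3$ and $\lambda=0.05$, the theorem calls for 89 probes, at virtual precisions between about 12 and 27 bits.

### 4.2. Non-linear errors

When the operands of a multiplication share an error, SR can be biased. This bias is the mean of the Doob–Meyer drift discussed in [4]. Moving the probes up by about $\log_2n$ bits controls it as well.

**Theorem 4.2.** *Consider any sum-product DAG, take $w=nu$, and assume (3.2). With probability at least $1-\lambda$, the bound (4.1) holds, and moreover*

$$|\mathbb E(\hat z)-z|\le12\gamma^{-2}uV,\qquad\max_{\|\delta\|_\infty\le u}|F(\delta)-z|\le16\gamma^{-2}\sqrt n\,uV.$$

*The last inequality applies in particular to round-to-nearest.*

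*Proof.* Write $\hat z-z=\nabla F(0)\cdot\rho+\mathcal R$, where $\rho$ is the vector of rounding errors. Since $\|\rho\|_2/w\le n^{-1/2}$, Lemma 2.3(b) gives $|\mathcal R|\le u\kappa(w)$. The linear term has mean zero, so the bias is at most $u\kappa(w)$. The same lemma gives $|F(\delta)-z|\le\frac43\sqrt n\,u\kappa(w)$ whenever $\|\delta\|_\infty\le u$.

By the Azuma–Hoeffding inequality, $|\nabla F(0)\cdot\rho|\le u\kappa(0)\sqrt{2\ln(4/\lambda)}$ with probability at least $1-\lambda/2$. In that case, since $\lambda\le1/2$,

$$|\hat z-z|\le u\kappa(w)\Big(1+\sqrt{2\ln(4/\lambda)}\Big)\le e\,u\,\kappa(w)\sqrt{\ln(2/\lambda)}.$$

Theorem 3.5 now gives the three bounds. ∎

### 4.3. Size of the bound

It remains to check that $V$ is not too large. In the notation of [4], $\mathcal K|z|$ is the value of the DAG when inputs are replaced by their absolute values and subtractions by additions.

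**Proposition 4.3.** *In the setting of Theorem 4.1,*

$$\mathbb E(V^2)\le5k\,\kappa(2t_1)^2.$$

*If in addition $4mt_1^2\le1$, then $\kappa(2t_1)\le\sqrt{2m}\,\mathcal K|z|$.*

*Proof.* In a run at amplitude $t\ge t_0$, the total errors $t\xi_v+h_v$ are martingale differences. Their conditional variances are at most $t^2+u^2(1+t^2)\le4t^2$. By Lemma 2.3(a), $\mathbb E(X-z)^2\le4t^2\kappa(2t)^2$ and $\mathbb E(\hat z-z)^2\le u^2\kappa(u)^2$. These two errors are independent and centered. Hence each $(X_i-\hat z)^2/T_i^2$ has mean at most $5\kappa(2t_1)^2$, and we sum over $i$.

Expanding the DAG writes $F$ as a sum of terms $a\prod_{v\in S}(1+\delta_v)$ with $|S|\le m$. The absolute values of the coefficients $a$ add up to $\mathcal K|z|$. Since $\sigma_s(\cdot\,;0)$ is a seminorm, $s\kappa(s)\le\mathcal K|z|\sqrt{(1+s^2)^m-1}$. Finally, $(1+s^2)^m-1\le2ms^2$ when $ms^2\le1$. ∎

Take the smallest admissible $k$. The following comparisons hold in root mean square, up to factors that depend only on $\gamma$ and $\lambda$. When $4mt_1^2\le1$, the bound (4.1) is no larger than that of [4]. For a fixed DAG and input with $\nabla F(0)\ne0$, it is of order $u\|\nabla F(0)\|_2$ as $u\to0$. This is the standard deviation that independent errors $\pm u$ produce at first order.

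**Example 4.4.** Start from $(x,y)=(2,1)$ and repeat $(x,y)\leftarrow(x-y,\,x+y)$ for $m$ steps, where $m$ is a multiple of 8. The final $x$ is $z=2^{m/2+1}$, and $\mathcal K=\frac34\,2^{m/2}$. Under independent centered errors of variance $s^2$, each step multiplies $\mathbb E(x^2+y^2)$ by $2(1+s^2)$, and the means are exact. Hence $s^2\kappa(s)^2\le\frac54z^2\big((1+s^2)^m-1\big)$. When $4mt_1^2\le1$, the certified relative error is therefore $\mathcal O(\sqrt m\,u)$, against $\mathcal O(2^{m/2}\sqrt m\,u)$ in [4].

## 5. The necessary range of virtual precisions

MCA is commonly used at one virtual precision. We now show that even a range of $(1-\varepsilon)\log_2m$ bits is not enough. The example is unbiased and never multiplies two computed quantities.

**Theorem 5.1.** *For every $0<\varepsilon<1$, there are constants $C,c>0$ with the following property. Let $m\ge C$, and let*

$$Cu\le t_0\le t_1\le1/C,\qquad t_1/t_0\le m^{1-\varepsilon}.$$

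*There are a martingale-inducing DAG, with size and martingale length at most $m$, and two inputs such that:*

1. *on the first input, $F(\delta)=1+\delta_n$, so that $z=1$ and $\kappa\equiv1$;*
2. *on the second input, $z=2$;*
3. *at every amplitude $t\in\{0\}\cup[t_0,t_1]$, the two output distributions are at total variation distance at most $\Delta=Cu^{-2}\exp(-cm^{\varepsilon/2})$.*

*Proof.* See Appendix C. ∎

Consider a method that performs $k$ runs at amplitudes in $\{0\}\cup[t_0,t_1]$, possibly chosen adaptively, and sees only their outputs. Suppose that it returns an interval that contains $z$ with probability at least $1-\lambda$ on each input. Its observations on the two inputs can be coupled to agree except with probability $k\Delta$. On the first input, its interval therefore contains both 1 and 2 with probability at least $1-2\lambda-k\Delta$.

Once $m^{\varepsilon/2}$ exceeds a large multiple of $\ln(1/u)$, the term $k\Delta$ is negligible for any $k$ polynomial in $m$. The method then certifies no digit of a perfectly conditioned computation. With the wider range (3.1), and under (3.2), Theorem 4.1 certifies an error $\mathcal O(u)$ on the same input.

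**Remark 5.2.** Theorem 3.5 does not extend to arbitrary divisions. For a small power of two $\tau$, the expression $\tau^2/\big(\tau^2+(((1+\tau)-1)-\tau)\big)$ equals 1. A floating-point number either equals 1 or differs from it by at least $u/2$. The computed denominator is thus, in probability, at least of order $\tau$. At every fixed amplitude, the output tends to 0 in probability as $\tau\to0$.

## 6. Conclusion

At a fixed virtual precision, perturbed runs can agree on a wrong result, even for an unbiased algorithm. Drawing the precision at random removes this failure for all sum-product DAGs that satisfy (3.2). A number of runs that does not depend on the algorithm then yields a rigorous bound on the error under SR. The martingale length, introduced in [4] for a priori analysis, also determines how wide the range of precisions must be.

The constants are explicit but not optimized, and the Gaussian noise differs from the uniform noise of standard MCA. We have shown that the width of the range is optimal, but not its position. Whether the factor $m$ in $t_0$ can be removed remains open.

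## Appendix A. Misleading amplitudes

We use two classical integrals, valid for $0<\beta<1$ and $0<\beta<2$ respectively:

$$\int_0^\infty\frac{\ln(1+y)}{y^{\beta+1}}\,dy=\frac{\pi}{\beta\sin\pi\beta},\qquad\int_0^\infty\frac{\ln|1-y^2|}{y^{\beta+1}}\,dy=\frac\pi\beta\cot\frac{\pi\beta}2.\tag{A.1}$$

The second changes sign at $\beta=1$. This produces the threshold $\log_2m$ in both Lemma 3.1 and Theorem 5.1.

*Proof of Lemma 3.1.* We may assume $f\ne0$. Let $r_1,\dots,r_d$ be the moduli of its nonzero roots, with multiplicity. Put $\beta=1-\gamma$ and

$$\ell(x)=\ln(1+\gamma^2e^x)-\tfrac12\ln|1-e^{2x}|.$$

A root of modulus $r$ contributes a factor at most $r+\gamma^2t$ to the maximum of $|f|$ on the disk. It contributes a factor at least $|t^2-r^2|^{1/2}$ to $|f(t)f(-t)|^{1/2}$. For $r=0$, the ratio of these two factors is less than 1. Therefore

$$\sum_{i=1}^d\ell(\ln t-\ln r_i)>1\qquad\text{for all }t\in E.\tag{A.2}$$

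The function $\ell$ is positive on $(-\infty,0)$. On $(0,\infty)$, it decreases from $+\infty$ to $-2\ln(1/\gamma)$. By (A.1),

$$\int_{\mathbb R}e^{-\beta x}\ell(x)\,dx=\frac\pi{\beta\sin\pi\beta}\Big(\gamma^{2\beta}-\sin^2\frac{\pi\gamma}2\Big)<0,$$

because $\gamma^\beta\le e^{1/e}\gamma<3\gamma/2\le\sin(\pi\gamma/2)$ for $\gamma\le1/3$.

Let $\phi_0(x)=e^{\beta x}\int_{-\infty}^xe^{-\beta y}\ell(y)\,dy$, so that $\phi_0'=\ell+\beta\phi_0$ for $x\ne0$. This derivative is positive for $x<0$ and for small $x>0$. Since $\phi_0$ is eventually negative, $\phi_0'$ has a first zero $x_0>0$.

Define $\phi(x)=\phi_0(\min\{x,x_0\})$. This function is nonnegative, nondecreasing, and absolutely continuous. For $x>x_0$, we have $\ell(x)\le\ell(x_0)=-\beta\phi(x_0)$. It follows that

$$\ell\le\phi'-\beta\phi\ \text{ almost everywhere},\qquad\beta\phi\le2\ln(1/\gamma).$$

Set $\Phi(x)=\sum_i\phi(x-\ln r_i)$. By (A.2), $\Phi'(x)>1+\beta\Phi(x)$ for almost every $x$ with $e^x\in E$. As $\Phi'\ge0$,

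$$\int_E\frac{dt}t\le\int_{\mathbb R}\frac{\Phi'(x)}{1+\beta\Phi(x)}\,dx\le\frac1\beta\ln\big(1+2m\ln(1/\gamma)\big).\qquad∎$$

## Appendix B. Polynomials around a Gaussian point

The next lemma is Kane's relative anti-concentration inequality [10], with a linear dependence on the degree. We combine his rotation argument with the classical proof of Kolmogorov's weak-type inequality.

**Lemma B.1.** *Let $g$ be a real polynomial of degree at most $m$, and let $\xi,\xi'$ be independent standard Gaussian vectors. For all $\Lambda>0$,*

$$\mathbb P\big(|\nabla g(\xi)\cdot\xi'|>\Lambda|g(\xi)|\big)\le2m/\Lambda.$$

*Proof.* For each $\theta$, the pair $(\xi\cos\theta+\xi'\sin\theta,\,-\xi\sin\theta+\xi'\cos\theta)$ has the law of $(\xi,\xi')$. The function $Q(\theta)=g(\xi\cos\theta+\xi'\sin\theta)$ is a real trigonometric polynomial of degree at most $m$. It is thus enough to show that $|Q'|>\Lambda|Q|$ on a fraction at most $2m/\Lambda$ of the circle.

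Assume $Q\ne0$, and factor $e^{im\theta}Q(\theta)$ as a polynomial in $e^{i\theta}$. Discard the roots at 0, and reflect the other roots in the unit disk across the circle. This gives $|Q(\theta)|=a\prod_{j=1}^d|e^{i\theta}-\zeta_j|$ with $d\le2m$ and $|\zeta_j|\ge1$. Let

$$W(\zeta)=\frac12\sum_{j=1}^d\frac{\zeta_j+\zeta}{\zeta_j-\zeta}.$$

Then $\operatorname{Re}W\ge0$ in the disk, $W(0)=d/2\le m$, and $Q'(\theta)/Q(\theta)=\operatorname{Im}W(e^{i\theta})$.

The function $U=\operatorname{Re}\big(W/(W+\Lambda)\big)$ is harmonic in the disk and extends continuously to its closure. It is nonnegative, and it is at least $1/2$ wherever $|W|\ge\Lambda$. Its mean on the circle is $U(0)\le m/\Lambda$, which proves the claim. ∎

*Proof of Lemma 3.2.* To avoid a union bound over the orders of differentiation, we gather all derivatives in one vector,

$$Y(x)=\Big(s^{|\alpha|}\partial^\alpha G(x)/\sqrt{\alpha!}\Big)_{|\alpha|\le m}.$$

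Let $J$ be its Jacobian matrix, and write $\sigma=\sigma_s(G;x)$. Then $\|Y\|_2^2=G^2+\sigma^2$, and the Frobenius norm of $J$ satisfies

$$\|J\|_F^2=\sum_{\alpha\ne0}|\alpha|\,\frac{s^{2|\alpha|-2}}{\alpha!}(\partial^\alpha G)^2\ge\frac{\sigma^2}{s^2}.$$

Put $\Lambda=\eta/(2\sqrt2\,s)$. On the event $\mathcal B=\{\sigma_s(G;\xi)>\eta|G(\xi)|\}$, we have $0<\|Y\|_2<\sqrt2\,\sigma/\eta$, and hence $\|J\|_F>2\Lambda\|Y\|_2$.

Fix $\xi\in\mathcal B$, and take independent standard Gaussian vectors $\xi'$ and $\omega$. The variable $\|J\xi'\|_2^2$ has mean $\|J\|_F^2$ and second moment at most $3\|J\|_F^4$. By the Paley–Zygmund inequality, $\|J\xi'\|_2\ge\|J\|_F/2$ with probability at least $3/16$.

Given such a $\xi'$, the variables $\omega\cdot J\xi'/\|J\xi'\|_2$ and $\omega\cdot Y/\|Y\|_2$ are exchangeable. The first is thus at least the second in absolute value with probability at least $1/2$. Altogether, $|\omega\cdot J\xi'|>\Lambda|\omega\cdot Y|$ with probability at least $3/32$.

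On the other hand, for each fixed $\omega$, Lemma B.1 applies to $g=\omega\cdot Y$. Therefore $\frac3{32}\mathbb P(\mathcal B)\le2m/\Lambda$, which gives $\mathbb P(\mathcal B)\le64ms/\eta$. ∎

## Appendix C. The lower bound

*Proof of Theorem 5.1.* Let $N=\lfloor m/4\rfloor-1$ and $\beta=1+\varepsilon/2$. The DAG has inputs $1,\tau,A,B_1,\dots,B_N$, and computes

$$y_0=A\times((1+\tau)-1),\qquad y_i=y_{i-1}+B_i\times((y_{i-1}\times1)-y_{i-1}),\qquad z=1+y_N.$$

Every multiplication has an input as an operand, and the size and martingale length are $4N+4\le m$. The number $\tau<u$ is a power of two, and $B_i$ is the floating-point number nearest to $(a_*/t_1)(N/i)^{1/\beta}$. We choose $\tau$ and $a_*\in(0,1]$ below.

The first input has $A=0$, and the second has $A=1/\tau$. Since $y_N=y_0$ in exact arithmetic, items 1 and 2 hold. At amplitude 0, the sum $1+\tau$ is rounded to 1 with probability $1-\tau/u$, and both outputs are then 1. It remains to show that on the second input, the computed value $\hat y_N$ is tiny at every amplitude $t\in[t_0,t_1]$.

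*Choice of the constants.* Let $Z$ be a standard Gaussian variable. For $0<\theta\le1/2$, put

$$\chi(x)=\mathbb E|1+x^{-1/\beta}Z|^\theta-1.$$

This function is continuous on $(0,\infty)$, and $|\chi(x)|\le x^{-\theta/\beta}$. By symmetry and a change of variables,

$$\int_0^\infty\chi(x)\,dx=\beta\,\mathbb E|Z|^\beta\int_0^\infty\Big(\frac{|1+y|^\theta+|1-y|^\theta}2-1\Big)\frac{dy}{y^{\beta+1}}.$$

Divide the bracket by $\theta$. Uniformly in $\theta$, the quotient is $\mathcal O(y^2)$ near 0, $\mathcal O(|\ln|1-y||)$ near 1, and $\mathcal O(\sqrt y)$ at infinity. It tends to $\frac12\ln|1-y^2|$ as $\theta\to0$. Since $1<\beta<2$, dominated convergence and (A.1) show that the integral is negative for small $\theta$.

Fix such a $\theta$, and write $\int_0^\infty\chi=-5c_0$. Then fix $x_*\ge1$ so large that

$$\int_0^{x_*}\chi\le-4c_0,\qquad4x_*^{-2/\beta}+4\int_{x_*}^\infty x^{-2/\beta}\,dx\le c_0,\tag{C.1}$$

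and set $a_*=x_*^{-1/\beta}$. These constants depend only on $\varepsilon$.

*One step.* Let $\delta_1,\dots,\delta_4$ be the total relative errors of the four operations of step $i$, and let $\xi_1,\dots,\xi_4$ be their Gaussian variables. Then $\hat y_i=\hat y_{i-1}(1+W_i)$, where

$$W_i=B_i\delta_1(1+\delta_2)(1+\delta_3)(1+\delta_4)+\delta_4.$$

Write $\mathbb E_i$ for the expectation given all earlier steps. Each $\delta_j$ has conditional mean zero, so $\mathbb E_iW_i=0$. Set

$$H=N(a_*t/t_1)^\beta,\qquad a_i=(H/i)^{1/\beta}.$$

We have $|tB_i/a_i-1|\le u$, $t/a_i\le t_1/a_*$, and $|\delta_j-t\xi_j|\le u(1+|\xi_j|)$. Expanding $W_i$ gives

$$\mathbb E_i(W_i-a_i\xi_1)^2\le\eta^2a_i^2,\qquad\eta=C_0\,(u/t_0+t_1/a_*),$$

with an absolute constant $C_0$. By taking $C$ large, we can make $\eta\le1$ as small as we wish.

We now use two inequalities, valid for all real $x,y$: $|x+y|^\theta\le|x|^\theta+|y|^\theta$ and $|1+x|^\theta\le1+\theta x+x^2$. They yield

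$$\mathbb E_i|1+W_i|^\theta-1\le\begin{cases}\chi(i/H)+\eta^\theta(H/i)^{\theta/\beta}&\text{if }i\le Hx_*,\\[2pt]4(H/i)^{2/\beta}&\text{if }i>Hx_*.\end{cases}\tag{C.2}$$

*All steps.* Since $Hx_*=N(t/t_1)^\beta\le N$, every index $i\le Hx_*$ occurs. Also, $H\ge c_1m^{1-\beta(1-\varepsilon)}\ge c_1m^{\varepsilon/2}$ for some $c_1>0$, so $H$ is large when $m\ge C$. We sum the three kinds of terms in (C.2).

- By dominated convergence, $H^{-1}\sum_{i\le Hx_*}\chi(i/H)$ tends to $\int_0^{x_*}\chi$ as $H\to\infty$. These terms thus add up to at most $-3c_0H$.
- The terms in $\eta^\theta$ add up to at most $\eta^\theta H\int_0^{x_*}x^{-\theta/\beta}dx$, which is at most $c_0H$ for small $\eta$.
- By (C.1), the terms with $i>Hx_*$ add up to at most $c_0H$.

The total is at most $-c_0H$. Moreover, $\mathbb E|\hat y_0|\le C_2/\tau$ for an absolute constant $C_2$. With $c=c_0c_1/2$, we obtain

$$\mathbb E|\hat y_N|^\theta\le(C_2/\tau)^\theta\exp(-2cm^{\varepsilon/2}).$$

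*The outputs.* Let $S=1+t\xi_n$. The two outputs are $\mathrm{SR}(S)$ and $\mathrm{SR}(S(1+\hat y_N))$. As $x$ varies, the law of $\mathrm{SR}(x)$ moves in total variation at a speed equal to the inverse of the gap around $x$, which is at most $2/(u|x|)$. Given $S$ and $\hat y_N$, the two laws are therefore at distance at most

$$\min\{1,\,4|\hat y_N|/u\}\le(4|\hat y_N|/u)^\theta.$$

Choose $\tau$ so that $\tau/u$ lies between $\frac12\exp(-cm^{\varepsilon/2})$ and $\exp(-cm^{\varepsilon/2})$. Taking expectations bounds the distance by $Cu^{-2}\exp(-cm^{\varepsilon/2})$ for $t\in[t_0,t_1]$. At amplitude 0, the distance is at most $\tau/u$, which satisfies the same bound. ∎
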